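\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opt}{{\sf OPT}}
\newcommand{\spca}{{\sc spca}}
\newcommand{\ssvd}{{\sc ssvd}}
\newcommand{\rank}{\operatorname{rank}}

\title{Optimal Approximability of Sparse PCA\\ for Arbitrary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a polynomial time $O(n^{1/4+\epsilon})$-approximation for sparse PCA on
every symmetric $n\times n$ matrix, semidefinite or not, and for sparse SVD with
any two sparsities. The exponent $1/4$ is optimal under the planted clique
conjecture. When sparsity is measured by the $\ell_{4/3}$ norm, the ratio drops to
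$O(n^\epsilon)$: the $4/3\to4$ norm of every matrix can be approximated within
that factor. Both results come from a theorem that rounds the sum-of-squares
relaxation of any tensor to a solution for a tensor power of it.
\end{abstract}

\section{Introduction}

Sparse principal components analysis (\spca) looks for a direction of large
variance that involves few variables. Magdon-Ismail~\cite{M15} studied the problem
on general symmetric matrices. He proved that it is NP-hard, and that constant
factor approximation is impossible if planted cliques are hard to find. Our goal
is to determine the best ratio that is achievable in polynomial time.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\begin{description}\itemsep-3pt
\item[Problem:] \spca{} (sparse PCA)
\item[Input:] Symmetric matrix $S\in\R^{n\times n}$; sparsity $1\le r\le n$.
\item[Goal:] Maximize $|v\tp Sv|$ over unit vectors $v$ with $\norm v_0\le r$.
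\end{description}
\end{minipage}}
\end{center}
Write $\opt(S,r)$ for the maximum. The absolute value changes nothing for
covariance matrices or for the adjacency matrices used in~\cite{M15}. In general
it is needed, because without it even the sign of the optimum is NP-hard to
decide~\cite{CPR}. Indefinite inputs arise naturally: the restricted isometry
constant of order $r$ of a matrix $\Phi$ is $\opt(\Phi\tp\Phi-I,r)$. We also treat
the bilinear version.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\begin{description}\itemsep-3pt
\item[Problem:] \ssvd{} (sparse SVD)
\item[Input:] Matrix $A\in\R^{n\times n}$; sparsities $1\le r,s\le n$.
\item[Goal:] Maximize $a\tp Ab$ over unit vectors with $\norm a_0\le r$,
$\norm b_0\le s$.
\end{description}
\end{minipage}}
\end{center}
For every fixed $\epsilon>0$ we prove the following.
\begin{itemize}
\item Both problems have polynomial time $O(n^{1/4+\epsilon})$-approximations
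(Theorem~\ref{thm:quarter}). Under the planted clique conjecture, neither has an
$n^{1/4-\epsilon}$-approximation (Theorem~\ref{thm:pc}).
\item If the constraint on $v$ is replaced by $\norm v_{4/3}\le1$, there is a
polynomial time $O(n^\epsilon)$-approximation (Theorem~\ref{thm:43}). Under a
planted sparse vector conjecture, this fails for every $\ell_p$ norm with
$4/3<p<2$ (Theorem~\ref{thm:lp}).
\end{itemize}
The algorithms are unconditional, but the exponents of their running times grow
very quickly with $1/\epsilon$. The lower bounds are simple and rest on
average-case conjectures. We prove no new NP-hardness.

The closest earlier work on \spca{} is by Chan, Papailiopoulos and
Rubinstein~\cite{CPR}. They gave an $n^{1/3}$-approximation for positive
semidefinite $S$, and asked whether ideas like those behind the
$n^{1/4+\epsilon}$-approximation for densest $k$-subgraph~\cite{BCCFV} can
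improve it. For $S=AA\tp$, the $\ell_{4/3}$ problem is the $2\to4$ norm of
$A$~\cite{BBHKSZ}. Hopkins and Tiegel~\cite{HT}, improving on~\cite{GMU},
approximate that norm within $d^{1/8}$, where $d$ is the number of columns, and
ask whether $d^\epsilon$ is possible. The semidefinite cases of our theorems give
both improvements. The general case needs more, since an indefinite matrix has no
factorization $AA\tp$, and adding a multiple of the identity destroys the ratio.

The proof has two parts. Section~\ref{sec:round} rounds the sum-of-squares
relaxation of an arbitrary tensor. It uses the pseudo-expectation framework
of~\cite{BBHKSZ,BKS}, and its output vectors are the maximally entangled states
with which Hayden and Winter~\cite{HW} disproved multiplicativity. (A recent
paper~\cite{conj} shows that the injective norm becomes multiplicative when a
tensor is paired with its conjugate. We do not use that result.)
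Section~\ref{sec:path} applies the rounding to long products of matrices
interleaved with diagonal matrices. It then removes the tensor power by a version
of the Minkowski argument of Beckner~\cite{Beckner}.

{\bf Notation.}
For a matrix, $\norm A_2$ is the spectral norm, $\norm A_F$ is the Frobenius norm,
and $\norm A_{p\to q}=\max\norm{Ax}_q/\norm x_p$. The entrywise product is
$u\circ g$, and $D(u)$ is the diagonal matrix with diagonal $u$. Projections are
orthogonal. A tensor $T$ of order $m$ is an $m$-linear form on $\R^n$, and
$\norm T$ is its maximum over unit vectors. Its power $T^{\otimes j}$ is the
$m$-linear form on $(\R^n)^{\otimes j}$ with
$T^{\otimes j}(\bigotimes_i x_{1i},\dots,\bigotimes_i x_{mi})
=\prod_iT(x_{1i},\dots,x_{mi})$.
A $\rho$-approximation returns a feasible solution with at least $1/\rho$ of the
optimal value. We count arithmetic operations, and treat eigendecomposition and
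semidefinite programming as polynomial time primitives.

\section{Rounding to a Tensor Power}\label{sec:round}

\begin{theorem}[Rounding]\label{thm:round}
For every $m\ge2$ and $\epsilon>0$ there are constants $C,J$ and a polynomial time
algorithm that, given a tensor $T$ of order $m$ on $\R^n$, finds $1\le j\le J$ and
unit vectors $x_1,\dots,x_m\in(\R^n)^{\otimes j}$ with
\[
T^{\otimes j}(x_1,\dots,x_m)\ge\Bigl(\frac{\norm T}{Cn^\epsilon}\Bigr)^j .
\]
\end{theorem}

A \emph{pseudo-expectation} of even degree $D$ is a linear functional $\pE$ on
polynomials of degree at most $D$ in variables $z$, with $\pE1=1$ and
$\pE f^2\ge0$ whenever $\deg f\le D/2$. We use three standard facts.
\begin{enumerate}
\item[(a)] If $X,Y$ are vectors of polynomials of degree at most $D/2$, then
$\pE XX\tp\succeq0$ and $(\pE\langle X,Y\rangle)^2\le\pE\norm X_2^2\,\pE\norm Y_2^2$.
\item[(b)] If $M\ge2$ is a power of two and $f_1,\dots,f_M$ have degree at most
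$D/M$, then $|\pE\prod_vf_v|\le\prod_v(\pE f_v^M)^{1/M}$. This follows by
repeating (a). Fewer factors can be padded with ones.
\item[(c)] The product $\pE\otimes\pE$ on two copies $z,z'$ of the variables is a
pseudo-expectation of degree $D$. Its moment matrix is a principal submatrix of a
Kronecker square.
\end{enumerate}
Fix a power of two $M\ge m$.

We need a measure of how much a polynomial vector $X$ concentrates on small
subspaces. For $0\le\theta\le1/2$ and $2\ell\deg X\le D$, let
\[
N_{\theta,\ell}(X)=\max_{1\le i\le\ell}\ \max_{Q}
\left(\frac{\pE\norm{QX^{\otimes i}}_2^2}{(\rank Q)^\theta}\right)^{1/(2i)},
\]
where $Q$ ranges over nonzero projections. This is nondecreasing in $\ell$. For a
given rank, the best $Q$ projects on top eigenvectors of
$\pE X^{\otimes i}(X^{\otimes i})\tp$. So if $X$ takes values in a nonzero
subspace $E$, it is enough to consider $Q$ with range in $E^{\otimes i}$. For
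every projection $Q$,
\begin{equation}\label{eq:power}
N_{\theta,\ell}(QX^{\otimes i})\le N_{\theta,\ell i}(X)^i .
\end{equation}
Indeed, if $Q'$ is a projection then $K=Q'Q^{\otimes i'}$ is a contraction of rank
at most $\rank Q'$. Hence $K\tp K\preceq Q''$ for a projection $Q''$ with the same
rank as $Q'$, and \eqref{eq:power} follows from (a).

A \emph{configuration} consists of a level $j\ge1$, nonzero subspaces
$E_1,\dots,E_m$ of $(\R^n)^{\otimes j}$, and polynomial vectors $X_v$ with values
in $E_v$. We associate with it the numbers
\[
R_v=\dim E_v,\qquad
\tau=\pE\,T^{\otimes j}(X_1,\dots,X_m),\qquad
F=\sum_{e_1,\dots,e_m}T^{\otimes j}(e_1,\dots,e_m)^2,
\]
where $e_v$ runs over an orthonormal basis of $E_v$. The vectors
$x_v=R_v^{-1/2}\sum_{e_v}e_v\otimes e_v$ have unit length, and
\begin{equation}\label{eq:hw}
T^{\otimes2j}(x_1,\dots,x_m)=F\prod_vR_v^{-1/2}.
\end{equation}
These are our candidate solutions. The next lemma bounds $\tau$ when none of them
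has value above one. Fix $\delta>0$ such that $1/(2\delta)$ is an integer.

\begin{lemma}\label{lem:induct}
Let $\phi\in\{0,\delta,2\delta,\dots,1/2\}$ and $U\subseteq\{1,\dots,m\}$, with
$U=\emptyset$ if $\phi=1/2$. Put
\[
(\theta_v,\gamma_v)=(\phi+\delta,\ \delta)\ \text{ for }v\in U,\qquad
(\theta_v,\gamma_v)=(\phi,\ \delta/2)\ \text{ for }v\notin U.
\]
For every $\eta>0$ there are $C\ge1$ and an integer $\ell\ge M$, depending only on
$m,\delta,\eta$, with the following property. If every configuration of $T$
satisfies
\begin{equation}\label{eq:star}
F\le\prod_vR_v^{1/2},\tag{$*$}
\end{equation}
then every configuration whose vectors have degree at most $D/(2\ell)$ satisfies
\[
|\tau|\le CF^\phi\prod_vR_v^{\gamma_v+\eta}N_{\theta_v,\ell}(X_v).
\]
\end{lemma}

\begin{proof}
Call the claim $\mathcal P(\phi,U)$. We start at $\phi=1/2$ and lower the exponent
one argument of $T$ at a time. The following three steps cover all cases by
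induction. If $F=0$ then $\tau=0$, so assume $F>0$.

\medskip\noindent
\emph{Step 1: $\mathcal P(1/2,\emptyset)$ holds.}
Take $\ell=M$ and write $N_v=N_{1/2,M}(X_v)$. By Cauchy--Schwarz,
$|\tau|\le F^{1/2}\norm{\pE X_1\otimes\dots\otimes X_m}_2$. Let
$\Sigma_v=\pE X_v^{\otimes M/2}(X_v^{\otimes M/2})\tp$. By (b) and (c),
\[
\norm{\pE X_1\otimes\dots\otimes X_m}_2^2
=(\pE\otimes\pE)\prod_v\langle X_v(z),X_v(z')\rangle
\le\prod_v\norm{\Sigma_v}_F^{2/M}.
\]
The top $a$ eigenvalues of $\Sigma_v$ sum to at most $a^{1/2}N_v^M$, so the $a$th
is at most $a^{-1/2}N_v^M$. The rank of $\Sigma_v$ is at most $R_v^{M/2}$. Hence
$\norm{\Sigma_v}_F^2\le N_v^{2M}(1+M\ln R_v)$. The logarithm is absorbed by
$R_v^\eta$ and the constant.

\medskip\noindent
\emph{Step 2: $\mathcal P(\phi+\delta,\emptyset)$ implies
$\mathcal P(\phi,\{1,\dots,m\})$.}
By \eqref{eq:star}, $F^{\phi+\delta}\le F^\phi\prod_vR_v^{\delta/2}$.

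\medskip\noindent
\emph{Step 3: $\mathcal P(\phi,U)$ implies $\mathcal P(\phi,U\setminus\{v\})$ for
$v\in U$.}
Say $v=1$, and let $\theta=\phi+\delta\le1/2$. Let $C,\ell$ be given by
$\mathcal P(\phi,U)$ for $\eta$. Choose $k\ge1$ with $2^{-k}\le\eta$, and set
$\ell'=M\ell^k$. Consider a configuration whose vectors have degree at most
$D/(2\ell')$.

Let $G:E_2\otimes\dots\otimes E_m\to E_1$ be the linear map defined by
$T^{\otimes j}$, so that $\norm G_F^2=F$. Sort an orthonormal basis of $E_1$ made
of left singular vectors of $G$ by decreasing singular value. Split it into the
blocks with positions in $[2^b,2^{b+1})$, for $b\ge0$. There are at most
$1+\log_2R_1$ blocks. Let $P$ project on one block, and let $\rho\le2^b$ be its
rank. Then $\norm{PG}_2^2\le F/2^b\le F/\rho$. Define
\[
Y=PG(X_2\otimes\dots\otimes X_m).
\]
The number $\tau$ is the sum of $\pE\langle PX_1,Y\rangle$ over the blocks. To
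bound one term, put
\[
y_t=N_{\theta,\ell^t}(Y)\ \ (0\le t\le k),\quad
B=\prod_{v\ge2}R_v^{\gamma_v+\eta}N_{\theta_v,\ell'}(X_v),\quad
Z=CR_1^\eta(F/\rho)^\phi B.
\]
We claim that
\begin{equation}\label{eq:square}
y_t^2\le Z\,y_{t+1}\qquad(0\le t<k).
\end{equation}
Let $i\le\ell^t$ and let $Q$ be a projection of rank $a$ with
$Q=QP^{\otimes i}$. Form a new configuration at level $ji$, with subspaces
$\operatorname{range}Q,E_2^{\otimes i},\dots,E_m^{\otimes i}$ and vectors
$QY^{\otimes i},X_2^{\otimes i},\dots,X_m^{\otimes i}$. Their degrees are at most
$\ell^{k-1}M\cdot D/(2\ell')=D/(2\ell)$. For this configuration,
\[
\tau'=\pE\norm{QY^{\otimes i}}_2^2,\qquad
F'=\norm{Q(PG)^{\otimes i}}_F^2\le a(F/\rho)^i .
\]
Apply $\mathcal P(\phi,U)$ to it, and use \eqref{eq:power} and $a\le R_1^i$:
\[
\pE\norm{QY^{\otimes i}}_2^2
\le C\,a^\phi(F/\rho)^{\phi i}\,a^{\delta+\eta}\,y_{t+1}^i\,B^i
\le a^\theta\,(Zy_{t+1})^i .
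\]
Maximizing over $i$ and $Q$ proves \eqref{eq:square}.

We also need a crude bound on $y_k$. For $i\le\ell^k$, facts (a) and (b) give
\[
\pE\norm Y_2^{2i}\le F^i\,\pE\prod_{v\ge2}\norm{X_v}_2^{2i}
\le F^i\prod_{v\ge2}\bigl(\pE\norm{X_v}_2^{2iM}\bigr)^{1/M}
\le F^i\prod_{v\ge2}R_v^{\theta_vi}N_{\theta_v,\ell'}(X_v)^{2i}.
\]
So $y_k\le F^{1/2}B\prod_{v\ge2}R_v^{1/4}$. If $B=0$ then $y_0=0$, and the term
vanishes by (a). Otherwise, by \eqref{eq:star},
\[
y_k/Z\le F^{1/2-\phi}\rho^\phi\prod_{v\ge2}R_v^{1/4}\le\prod_vR_v .
\]
Iterating \eqref{eq:square} gives $y_0\le Z(y_k/Z)^{2^{-k}}\le Z\prod_vR_v^\eta$.
Finally, by (a),
\begin{align*}
|\pE\langle PX_1,Y\rangle|
&\le\rho^{\phi/2}N_{\phi,1}(X_1)\cdot\rho^{\theta/2}y_0\\
&\le CF^\phi\rho^{\delta/2}R_1^\eta\,N_{\phi,\ell'}(X_1)\,B\prod_vR_v^\eta .
\end{align*}
Use $\rho\le R_1$ and sum over the $O_\eta(R_1^\eta)$ blocks. This proves
$\mathcal P(\phi,U\setminus\{1\})$ with $3\eta$ in place of $\eta$, and $\eta$ was
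arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Assume $T\ne0$. Choose $\delta,\eta$ with $m(\delta/2+\eta)\le\epsilon$. Take
$C,\ell$ from $\mathcal P(0,\emptyset)$, and let $D=2\ell$. The variables are
$z_1,\dots,z_m\in\R^n$. Maximize $\pE T(z_1,\dots,z_m)$ over pseudo-expectations
of degree $D$ with $\pE[(\norm{z_v}_2^2-1)f]=0$ for all $v$ and all $f$ of degree
at most $D-2$. This is a semidefinite program of polynomial size. Its value is at
least $\norm T$, and any feasible $\pE$ of value at least $\norm T/2$ will do.

The root configuration has $j=1$, $E_v=\R^n$ and $X_v=z_v$. It has
$N_{0,\ell}(z_v)=1$. Unfold the proof of $\mathcal P(0,\emptyset)$ for the root.
Step 2 keeps the configuration. Step 3 passes to one new configuration for each
block $P$, power $i$ and rank $a$, because only the best $Q$ of each rank is
needed. All of these are computed by eigendecompositions. The depth and the levels
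are bounded by constants. So we can list, in polynomial time, every configuration
for which the proof uses \eqref{eq:star}.

Let $h>0$ be the largest value of $(F\prod_vR_v^{-1/2})^{1/(2j)}$ on the list.
Scaling $T$ does not change the listed subspaces, and for $T/h$ they all satisfy
\eqref{eq:star}. The proof of the lemma therefore gives
$\norm T/(2h)\le Cn^\epsilon$. Output the vectors of \eqref{eq:hw} for a
configuration that attains $h$. Their value under $T^{\otimes 2j}$ is $h^{2j}$.
\end{proof}

\section{Reduction to Path Tensors}\label{sec:path}

Theorem~\ref{thm:round} produces vectors in a tensor power. We now describe a
family of tensors for which they can be turned into useful vectors in $\R^n$.

Call a norm \emph{admissible} if $\norm f_\infty\le\norm f\le\norm f_2$ and
$\norm f^2=\max_{w\in\mathcal W}\sum_iw_if_i^2$ for some compact set $\mathcal W$
of nonnegative vectors. These are normalized $2$-convex lattice norms. We need
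three examples: the $\ell_q$ norm for $2\le q\le\infty$, and
\[
\norm f_{(r)}=\max_{|I|\le r}\norm{f_I}_2,\qquad
\norm f_{[s]}=\max\bigl\{\norm f_\infty,\ \norm f_2/\sqrt s\bigr\}.
\]
For an admissible norm $\norm\cdot_\alpha$, define
\[
|y|_\alpha=\inf\Bigl\{\Bigl(\sum_iy_i^2/g_i^2\Bigr)^{1/2}:\
g_i>0\text{ for all }i,\ \norm g_\alpha\le1\Bigr\}.
\]
Both $\norm\cdot_\alpha$ and $|\cdot|_\alpha$ are homogeneous, and monotone in the
absolute values of the entries. Approximating $|g|$ by positive vectors shows that
\begin{equation}\label{eq:prod}
|u\circ g|_\alpha\le\norm u_2\norm g_\alpha .
\end{equation}
If $\norm\cdot_\beta$ is also admissible, then every matrix $(x_{ik})$ satisfies
\begin{equation}\label{eq:swap}
\bigl\|(|x_{i\cdot}|_\alpha)_i\bigr\|_\beta\le
\bigl|(\norm{x_{\cdot k}}_\beta)_k\bigr|_\alpha .
\end{equation}
To see this, take $w$ from the set that defines $\norm\cdot_\beta$, and a positive
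$g$ with $\norm g_\alpha\le1$. Then
\[
\sum_iw_i|x_{i\cdot}|_\alpha^2\le\sum_kg_k^{-2}\sum_iw_ix_{ik}^2
\le\sum_kg_k^{-2}\norm{x_{\cdot k}}_\beta^2 .
\]

An element of $(\R^n)^{\otimes j}$ is an array with $j$ indices. A \emph{fiber} is
a vector obtained by fixing all indices but one. Given an order of the indices, we
extend a norm to arrays by applying it along the first index, then along the
second, and so on. The extension of an admissible norm still lies between the
$\ell_\infty$ and $\ell_2$ norms.

\begin{lemma}\label{lem:fiber}
Let $A$ be a matrix with $n$ columns, and let $u,g\in(\R^n)^{\otimes j}$. Fix an
order of the indices, and compute $f=A^{\otimes j}(u\circ g)$ by applying $A$ along
one index at a time in that order. Suppose that $\norm{Ay}_\beta\le h|y|_\alpha$
for every fiber $y$ to which $A$ is applied, where both norms are admissible. Then
\[
\norm f_\beta\le h^j\norm u_2\norm g_\alpha ,
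\]
where $\norm g_\alpha$ is taken in the given order and $\norm f_\beta$ in the
reverse order.
\end{lemma}

\begin{proof}
Let the order be $1,\dots,j$, and let $x^{(t)}$ be the array after $t$ steps.
Define the number $\Phi_t$ by applying to $x^{(t)}$ first $|\cdot|_\alpha$ along
indices $t+1,\dots,j$, and then $\norm\cdot_\beta$ along indices $t,t-1,\dots,1$.
Repeated use of \eqref{eq:prod} gives $\Phi_0\le\norm u_2\norm g_\alpha$. Also
$\Phi_j=\norm f_\beta$.

In $\Phi_{t+1}$, the norm along index $t+1$ comes after the operations along
indices $t+2,\dots,j$. By \eqref{eq:swap}, moving it in front of them, one at a
time, does not decrease the value. Once it is first, it is applied to vectors $Ay$
with $y$ a fiber of $x^{(t)}$. Hence $\Phi_{t+1}\le h\Phi_t$.
\end{proof}

The \emph{path tensor} of matrices $A_1,\dots,A_L\in\R^{n\times n}$ is
\[
T(u_0,\dots,u_{L+1})=u_{L+1}\tp A_LD(u_L)\cdots A_2D(u_2)A_1D(u_1)\,u_0 .
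\]
Its power $T^{\otimes j}$ is the path tensor of
$A_1^{\otimes j},\dots,A_L^{\otimes j}$, as one checks on product vectors.

\begin{lemma}[Paths]\label{lem:path}
For every $L$ there are a constant $C$ and a polynomial time algorithm that, given
$A_1,\dots,A_L$ with path tensor $T\ne0$, outputs lists
$\mathcal Y_1,\dots,\mathcal Y_L$ of nonzero vectors in $\R^n$ with the following
property. For all admissible norms
$\norm\cdot_{\alpha_0},\dots,\norm\cdot_{\alpha_L}$,
\[
\prod_{t=1}^L\ \max_{y\in\mathcal Y_t}
\frac{\norm{A_ty}_{\alpha_t}}{|y|_{\alpha_{t-1}}}\ \ge\ \frac{\norm T}{Cn}.
\]
\end{lemma}

\begin{proof}
Theorem~\ref{thm:round} with $\epsilon=1/2$ gives unit vectors
$u_0,\dots,u_{L+1}\in(\R^n)^{\otimes j}$. Let $f_0=u_0$ and
$f_t=A_t^{\otimes j}(u_t\circ f_{t-1})$. Compute each $f_t$ as in
Lemma~\ref{lem:fiber}, reversing the order of the indices each time. Let
$\mathcal Y_t$ hold the nonzero fibers used in step $t$, and let $h_t$ be the $t$th
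maximum in the statement. Then
\[
\Bigl(\frac{\norm T}{C\sqrt n}\Bigr)^j\le\norm{f_L}_2
\le n^{j/2}\norm{f_L}_{\alpha_L}\le n^{j/2}(h_1\cdots h_L)^j.\qedhere
\]
\end{proof}
The loss is a single factor of $n$, however long the path is. The loss per matrix
is therefore $O(n^{1/L})$.

\section{Approximability of \spca}

We begin with the $\ell_{4/3}$ problem, where one matrix and its transpose
suffice. Let $\opt_p(S)$ be the maximum of $|v\tp Sv|$ over $\norm v_p\le1$.

\begin{theorem}[$\ell_{4/3}$ sparsity]\label{thm:43}
For every $\epsilon>0$ there is a polynomial time $O(n^\epsilon)$-approximation
for $\norm A_{4/3\to4}$ on all $A\in\R^{n\times n}$, and for $\opt_{4/3}(S)$ on all
symmetric $S$.
\end{theorem}

\begin{proof}
Let $\lambda=\norm A_{4/3\to4}>0$, and let $T$ be the path tensor of the $2L$
matrices $A,A\tp,\dots,A,A\tp$. We first show that
$\norm T\ge\lambda^{2L}/\sqrt n$.

Choose $x,x'$ of unit $\ell_{4/3}$ norm with $\langle x',Ax\rangle=\lambda$. The
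entrywise powers $u=|x|^{2/3}$ and $u'=|x'|^{2/3}$ are Euclidean unit vectors.
Moreover $x$ is the image of a unit vector under $D(u)^{1/2}$, and likewise for
$x'$. So $H=D(u')^{1/2}AD(u)^{1/2}$ has $\norm H_2\ge\lambda$. Let $w$ be a top
right singular vector of $H$, and put
\[
u_0=A\tp D(u')^{1/2}Hw/\norm H_2^2,\qquad
\Pi=\bigl(A\tp D(u')AD(u)\bigr)^L .
\]
Then $D(u)^{1/2}u_0=w$. Also $\norm{u_0}_2\le\norm A_2/\lambda\le\sqrt n$. Since
$D(u)^{1/2}\Pi=(H\tp H)^LD(u)^{1/2}$, we have
\[
\norm{\Pi u_0}_2\ge\norm{D(u)^{1/2}\Pi u_0}_2=\norm H_2^{2L}\ge\lambda^{2L}.
\]
This proves the bound on $\norm T$.

Apply Lemma~\ref{lem:path} with every norm equal to $\ell_4$. By H\"older's
inequality, $|y|_4\ge\norm y_{4/3}$. So for some listed $y$, one of $\norm{Ay}_4$
and $\norm{A\tp y}_4$ is at least
$\lambda(Cn^{3/2})^{-1/(2L)}\norm y_{4/3}$. In the second case, let $y'$ be the
entrywise cube of $A\tp y$. H\"older's inequality gives
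$\norm{Ay'}_4/\norm{y'}_{4/3}\ge\norm{A\tp y}_4/\norm y_{4/3}$. Taking
$L\ge1/\epsilon$ proves the first claim.

For symmetric $S$ we have $\opt_{4/3}(S)\le\norm S_{4/3\to4}$. Given $y$ of unit
$\ell_{4/3}$ norm, choose $x$ of unit $\ell_{4/3}$ norm with
$x\tp Sy=\norm{Sy}_4$. One of the two feasible vectors $v=(x\pm y)/2$ has
$|v\tp Sv|\ge\norm{Sy}_4/2$.
\end{proof}

Without any path, the same tools give an $O(n^\epsilon)$-approximation of
$\norm A_{2\to q}$ for each even $q$, where $A$ has $n$ columns. Apply
Theorem~\ref{thm:round} to $T=\sum_i\prod_{v\le q}(Ax_v)_i$, whose norm is
$\norm A_{2\to q}^q$. By H\"older's inequality, one output vector $x$ has
$\norm{A^{\otimes j}x}_q^q\ge(\norm T/(Cn^\epsilon))^j$. Now use
Lemma~\ref{lem:fiber} with $u=x$, with $g$ all ones, and with the norms
$\ell_\infty$ and $\ell_q$. Here $|y|_\infty=\norm y_2$.

We turn to the cardinality constraint. The path will alternate between the input
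and a copy of it whose large entries have been removed. The copy is close to the
input on the optimal support, and its contribution to Lemma~\ref{lem:path} can be
bounded directly. The rest of the product must then come from the input.

\begin{theorem}[Cardinality constraints]\label{thm:quarter}
For every $\epsilon>0$, both \ssvd{} and \spca{} have polynomial time
$O(n^{1/4+\epsilon})$-approximations.
\end{theorem}

\begin{proof}
Consider an instance $(A,r,s)$ of \ssvd{} with $A\ne0$. Transposing if necessary,
assume $r\le s$. Given $a$, the best $b$ is easy to find and has value
$\norm{A\tp a}_{(s)}$. Given $b$, the best $a$ has value $\norm{Ab}_{(r)}$. Fix an
integer $L\ge1/\epsilon$. The algorithm returns the best of all the solutions
produced below.

\medskip\noindent
\emph{Simple solutions.}
As in~\cite{CPR}, we first use coordinate vectors and singular vectors. Try every
coordinate vector as $a$ and as $b$. Also cut a top pair of singular vectors into
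$\lceil n/r\rceil$ pieces of size at most $r$ and $\lceil n/s\rceil$ pieces of size
at most $s$, and try all pairs of normalized pieces. Let $\mu>0$ be the best value
found, and put $\kappa=\sqrt{rs}$. Then
\begin{equation}\label{eq:simple}
\norm{A\tp e_i}_{(s)}\le\mu,\qquad\norm{Ae_i}_{(r)}\le\mu,\qquad
\norm A_2\le2\mu n/\kappa .
\end{equation}
The last bound is Cauchy--Schwarz over the pieces. The first shows that every row
has length at most $\mu\sqrt{n/s}\le\mu\sqrt{n/r}$.

\medskip\noindent
\emph{Long columns.}
By \eqref{eq:simple}, any $s$ columns have total squared length at most $n\mu^2$.
So fewer than $s$ columns are longer than $\mu\sqrt{n/s}$. Let $H$ be $A$ with all
other columns set to zero. Try each normalized nonzero row of $H$ as $b$, and let
$\mu'$ be the best value found so far. The rows of $H$ have length at most $\mu$,
so $\norm{HH\tp e_i}_{(r)}\le\mu\mu'$. Hence every $r\times r$ submatrix of
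$HH\tp$ has Frobenius norm at most $\sqrt r\mu\mu'$. The optimum for $H$ is
therefore at most $n^{1/4}\mu'$.

If $H$ has at least half the optimum of $A$, we are done. Otherwise $A-H$ does.
The matrix $A-H$ still satisfies \eqref{eq:simple}, and a solution for it gives a
solution for $A$ of at least the same value. So we replace $A$ by $A-H$, and assume
that every column has length at most $\mu\sqrt{n/s}$.

\medskip\noindent
\emph{Large entries.}
Let $\lambda$ be the optimum. We are done unless $\lambda>4L\,n^{1/4}\mu$, so
assume this. By \eqref{eq:simple}, $\lambda\le\mu\sqrt r$ and
$\lambda\le2\mu n/\kappa$. Therefore
\[
\sqrt n<r\le\kappa<n^{3/4}.
\]
Write $A=B+W$, where $B$ holds the entries of absolute value above
$\mu n^{-1/4}$. Since $s\ge r>\sqrt n$, the bounds \eqref{eq:simple} allow fewer
than $s$ such entries in a row and fewer than $r$ in a column. So each row and each
column of $B$ has $\ell_2$ norm at most $\mu$, and hence $\ell_1$ norm at most
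$\mu n^{1/4}$. It follows that
\[
\norm B_2\le\mu n^{1/4}\le\lambda/(4L),\qquad\norm W_2\le3\mu\sqrt n .
\]

Put $\omega=\mu\sqrt n/\kappa$. We claim that
\begin{equation}\label{eq:W}
\norm{W\tp y}_{[s]}\le4\omega\,|y|_{(r)}\qquad\text{for all }y.
\end{equation}
It is enough to bound the left side by $4\omega$ when $y=u\circ g$, with
$\norm u_2\le1$ and $\norm g_{(r)}\le1$. Outside its $r$ largest entries, $g$ is
at most $r^{-1/2}$ in absolute value. So $y=y'+y''$ with $\norm{y'}_1\le1$ and
$\norm{y''}_2\le r^{-1/2}$. The bounds on the entries, rows, columns and spectral
norm of $W$ give, in that order,
\begin{align*}
\norm{W\tp y'}_\infty&\le\mu n^{-1/4}\le\omega,&
\norm{W\tp y'}_2/\sqrt s&\le\mu\sqrt{n/r}/\sqrt s=\omega,\\
\norm{W\tp y''}_\infty&\le\mu\sqrt{n/s}/\sqrt r=\omega,&
\norm{W\tp y''}_2/\sqrt s&\le3\mu\sqrt n/\kappa=3\omega .
\end{align*}
This proves \eqref{eq:W}.

\medskip\noindent
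\emph{The path.}
Let $T$ be the path tensor of the $2L$ matrices $A,W\tp,\dots,A,W\tp$. Let $A_0$
be an $r\times s$ submatrix of $A$ with spectral norm $\lambda$, on rows $I$ and
columns $J$. Let $W_0$ be the same submatrix of $W$. Set $u_1,\dots,u_{2L}$
alternately to $\mathbf 1_J/\sqrt s$ and $\mathbf 1_I/\sqrt r$, and take the two end
vectors supported on $J$. This shows that
$\norm T\ge\kappa^{-L}\norm{(W_0\tp A_0)^L}_2$. Since
$\norm{W_0-A_0}_2\le\lambda/(4L)$, expanding the product gives
\[
\norm{(W_0\tp A_0)^L-(A_0\tp A_0)^L}_2
\le\lambda^{2L}\Bigl(\bigl(1+\tfrac1{4L}\bigr)^L-1\Bigr)\le\lambda^{2L}/2 .
\]
Hence $\norm T\ge\frac12(\lambda^2/\kappa)^L$.

Apply Lemma~\ref{lem:path} with the norms
$\norm\cdot_{[s]},\norm\cdot_{(r)},\norm\cdot_{[s]},\dots$. By \eqref{eq:W}, each
of the $L$ factors that belong to $W\tp$ is at most $4\omega$. So some listed $y$
satisfies
\[
\sigma:=\frac{\norm{Ay}_{(r)}}{|y|_{[s]}}
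\ge\frac{\lambda^2}{4\omega\kappa}\,(2Cn)^{-1/L}
=\frac{\lambda^2}{4\mu\sqrt n}\,(2Cn)^{-1/L}.
\]
For every listed $y$, the algorithm tries an $r$-sparse unit vector $a$ with
$a\tp Ay=\norm{Ay}_{(r)}$. If $g$ is positive and $\norm g_{[s]}\le1$, then the
numbers $g_i^2$ lie in $[0,1]$ and sum to at most $s$. Thus
\[
a\tp Ay\le\norm{g\circ A\tp a}_2\Bigl(\sum_iy_i^2/g_i^2\Bigr)^{1/2}
\le\norm{A\tp a}_{(s)}\Bigl(\sum_iy_i^2/g_i^2\Bigr)^{1/2}.
\]
Taking the infimum over $g$ gives $\norm{A\tp a}_{(s)}\ge\sigma$. So the algorithm
finds a solution of value at least
\[
\max\{\sigma,\mu\}\ge\sqrt{\sigma\mu}\ge\frac{\lambda}{2n^{1/4}(2Cn)^{1/(2L)}} .
\]
This proves the theorem for \ssvd.

\medskip\noindent
\emph{From \ssvd{} to \spca.}
The case $r=1$ is trivial, so let $r\ge2$. The \ssvd{} optimum of $(S,r,r)$ is at
least $\opt(S,r)$. Given a solution $(a,b)$, cut each of the two vectors into three
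pieces of size at most $\lfloor r/2\rfloor$. By Cauchy--Schwarz, some pair of
normalized pieces has value at least $a\tp Sb/3$. The principal submatrix on the
union of their supports has order at most $r$ and spectral norm at least
$a\tp Sb/3$. Return its eigenvector of largest absolute eigenvalue.
\end{proof}

\begin{corollary}[Restricted isometry]
For every $\epsilon>0$, the restricted isometry constant of any given order of a
matrix with $n$ columns can be approximated within $O(n^{1/4+\epsilon})$ in
polynomial time.
\end{corollary}

\section{Inapproximability of \spca}

We finish by showing that the numbers $1/4$ and $4/3$ are not artifacts of the
method. The first reduction is the familiar one from planted clique; compare
\cite{M15,KZ,THZ}.

\begin{theorem}[The exponent $1/4$ is optimal]\label{thm:pc}
Let $0<\epsilon<1/4$. Suppose that no polynomial time algorithm distinguishes
$G(n,1/2)$, with high probability, from the same graph with a planted clique of
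size $r=\lceil n^{1/2-\epsilon}\rceil$. Then neither \spca{} nor \ssvd{} has a
polynomial time $O(n^{1/4-\epsilon})$-approximation.
\end{theorem}

\begin{proof}
Let $S$ be the $\pm1$ adjacency matrix of the graph, with zero diagonal. A planted
clique gives $\opt(S,r)\ge r-1$. In $G(n,1/2)$, Hoeffding's inequality gives
$\Pr[|v\tp Sv|>t]\le2e^{-t^2/4}$ for each unit vector $v$. A union bound over at
most $n^r$ supports, and a $1/4$-net of size $9^r$ on each, gives
$\opt(S,r)=O(\sqrt{r\log n})$ with high probability. The two cases differ by a
factor $\Omega(n^{1/4-\epsilon/2}/\sqrt{\log n})$. The claim for \ssvd{} follows
from the last step in the proof of Theorem~\ref{thm:quarter}.
\end{proof}

The second reduction uses the \emph{planted sparse vector} problem. Fix
$1/2<\beta<1$ and $0<\gamma<\beta-1/2$, and let $d=\lceil n^\beta\rceil$ and
$\pi=n^{-\gamma}$. In the null case, $A$ is an $n\times d$ standard Gaussian
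matrix. In the planted case, we choose a uniformly random unit vector $y$ and
change $A$ only along $y$, so that $Ay=(x+g)/\sqrt2$. Here $g$ is a standard
Gaussian vector, and each $x_i$ is independently $\pm\pi^{-1/2}$ with probability
$\pi/2$ each, and zero otherwise. The conjecture is that, for all such
$\beta,\gamma$, no polynomial time algorithm distinguishes the two cases with high
probability. Mao and Wein~\cite{MW} give low-degree evidence for this threshold.
The noise $g$ is included because lattice reduction solves the noiseless problem.

\begin{theorem}[Between $\ell_{4/3}$ and $\ell_2$]\label{thm:lp}
Let $4/3<p<2$ and $c_p=(2/p-1)(3/2-2/p)>0$. For every $\epsilon>0$, $\opt_p$ has a
polynomial time $O(n^{2c_p+\epsilon})$-approximation. Under the planted sparse
vector conjecture it has no polynomial time $n^{c_p-\epsilon}$-approximation, even
on positive semidefinite matrices.
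\end{theorem}

\begin{proof}
Let $q=p/(p-1)$ and $\alpha=1-2/q$, so that $c_p=\alpha(1/2-\alpha)$. A rescaled
extreme eigenvector has value at least $n^{-\alpha}\norm S_2$. The vector from
Theorem~\ref{thm:43} is feasible, and has value
$\Omega(n^{-\epsilon}\norm S_{4/3\to4})$. By the Riesz--Thorin theorem,
\[
\opt_p(S)\le\norm S_{p\to q}
=O\bigl(\norm S_2^{1-2\alpha}\norm S_{4/3\to4}^{2\alpha}\bigr).
\]
So the better of the two vectors has ratio $O(n^{\alpha(1-2\alpha)+\epsilon})$.

For the lower bound, take $\beta=2/q$ and $S=AA\tp$. Then
$\opt_p(S)=\norm A_{2\to q}^2$. In the null case, Chevet's
inequality~\cite{Ver} gives
$\mathbb E\norm A_{2\to q}=O(\sqrt d+\mathbb E\norm g_q)=O(n^{1/q})$. So
$\opt_p(S)\le n^{2/q}\log n$ with high probability. In the planted case, with high
probability $Ay$ has $\Omega(\pi n)$ entries of size $\Omega(\pi^{-1/2})$. So
$\opt_p(S)=\Omega(n^{2/q+\gamma\alpha})$. Take $\gamma$ close enough to
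$\beta-1/2=1/2-\alpha$.
\end{proof}

Theorem~\ref{thm:lp} determines the exponent for these $p$ only up to a factor of
two. For the cardinality constraint there is no gap. Combining
Theorems~\ref{thm:quarter} and~\ref{thm:pc} gives the following.

\begin{corollary}[Approximation threshold of \spca]
Suppose that, for every $0<\epsilon<1/4$, planted cliques of size
$n^{1/2-\epsilon}$ cannot be detected in polynomial time. Then \spca{} on
symmetric matrices has a polynomial time $O(n^c)$-approximation for every $c>1/4$,
and for no $c<1/4$.
\end{corollary}

\end{document}
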